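# The Price of Risk Aversion in Low-Rank Reinforcement Learning with Human Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how risk aversion changes the cost of learning from human comparisons. The objective is static Conditional Value-at-Risk (CVaR) at level $\alpha$, in a Markov decision process (MDP) with rank $d$, $A$ actions and horizon $H$. The transitions come from a finite class, the reward is deterministic and additive and comes from an arbitrary finite class $\mathcal R$, and the link function is known and has slope at least $\beta$. We find an $\epsilon$-optimal policy with polynomially many episodes and**

$$\tilde{\mathcal O}\left(\frac{\log|\mathcal R|}{\beta^2\epsilon^2}\Big(\frac1\alpha+dAH\min\Big\{\frac1\alpha,\frac H\epsilon\Big\}\Big)\right)$$

**trajectory comparisons, with no dependence on an eluder dimension or on the number of states. If each of $K$ trajectories is compared once with a fixed reference, the minimax regret scales as $\sqrt K/\alpha$. It falls to $\sqrt{K/\alpha}$ if rewards are observed, or if the same $K$ comparisons may reuse trajectories. Lower bounds match the query bound, and these rates in $K$ and $\alpha$, up to logarithmic factors including $\log|\mathcal R|$. They use a linear link and hold for $\alpha\le1/16$, $A\ge3$, $128\le H\le d\le2^{H/4}$, small $\epsilon$ and large $K$. All guarantees are statistical rather than computational.**

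***Index Terms*—reinforcement learning, human feedback, CVaR, low-rank MDPs, query complexity, minimax regret**

## I. Introduction

Reinforcement learning (RL) needs a reward, and in many applications nobody can write one down. RL with human feedback (RLHF) infers it from comparisons between trajectories [2]. When rare bad outcomes matter, a natural objective is static CVaR, the mean of the worst $\alpha$-fraction of returns [3], [4]. The learner must then get the reward right on a small set of trajectories, and that set depends on both the policy and the unknown reward.

Ni and Lai [1] study this problem and conclude that, in tabular MDPs, human feedback makes CVaR RL no harder. For low-rank MDPs they state a regret bound of order $\sqrt K/\alpha$, with a further term in the eluder dimension of the reward class. That dimension can be as large as $|\mathcal R|-1$. Their work leaves open how much feedback risk aversion requires in large state spaces, and whether the tabular conclusion survives there.

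We address both questions for finite classes of deterministic additive rewards and finite classes of low-rank transitions. The first answer is governed by

$$m:=\min\{1/\alpha,\ H/\epsilon\},$$

which measures how many different lower tails can compete for optimality. The query complexity is of order $(1/\alpha+dAHm)/(\beta\epsilon)^2$ (Theorems IV.3 and VI.2). Risk aversion therefore multiplies the cost by $1/\alpha$ until $\alpha$ reaches $\epsilon/H$. Below that level, $\alpha$ enters only additively.

The second answer depends on the labeling protocol (Theorems V.1, V.2 and VI.2).

| Reward information | Minimax regret in $K$ and $\alpha$ |
|---|---|
| Known or observed rewards | $\sqrt{K/\alpha}$ |
| One comparison per trajectory, as in [1, Alg. 2] | $\sqrt K/\alpha$ |
| $K$ comparisons, with repetition allowed | $\sqrt{K/\alpha}$ |

Thus CVaR RLHF is strictly harder than CVaR RL under the usual protocol, and repeated labeling removes the gap. These statements ignore logarithmic factors, including those of the class sizes. Our lower bounds hold in the parameter range given in the abstract. The lower bound in the first row is the tabular one of [5].

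**Related Work:** The tabular CVaR regret $\sqrt{K/\alpha}$ is established in [5], [6]. For low-rank MDPs with known rewards, [7] needs $\tilde{\mathcal O}(d^4A^2H^7/(\alpha\epsilon)^2)$ episodes and leaves the dependence on $\alpha$ open; [8] has the same dependence. For deterministic rewards we obtain $\tilde{\mathcal O}(dAH^5/(\alpha\epsilon^2))$, although without the oracle efficiency of [7]. The preference-based results in [1], [9]–[12] depend on a linear or eluder dimension of the reward class. In particular, [12] obtains $\sqrt{K/\alpha}$ for linear rewards and known transitions. For the expected return, [13], [14] replace that dimension by a coverage condition and give offline and sample complexity guarantees. Our regret bound also avoids it, while the learner plays the history-dependent policies that CVaR requires.

Section II gives the model, and Section III proves the structural lemmas. Sections IV and V bound the query complexity and the regret. Section VI proves the lower bounds, and Section VII concludes.

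## II. Preliminaries

### A. Episodic MDPs

The state space $\mathcal S$ is finite but arbitrarily large. There are $A$ actions, the horizon is $H\ge2$, and the initial state $s_1$ is fixed. Policies may be randomized and history dependent. For a kernel $P=(P_h)_{h<H}$, let $P^\pi$ be the law of $\tau=(s_1,a_1,\dots,s_H,a_H)$ under policy $\pi$.

A function is *additive* if $f(\tau)=\sum_hf_h(s_h,a_h)$. A *reward* is an additive function $r$ with every $r_h\in[0,1]$. Inequalities between measures are pointwise. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of logarithms of the numerical parameters. Neither hides any dependence on $|\mathcal S|$.

### B. CVaR Optimization

For a random variable $X$ under a law $\mathbb P$, and $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(X)=\max_b\{b-\alpha^{-1}\mathbb E(b-X)^+\}=\min_{Q\le\mathbb P/\alpha}\mathbb E_QX,\tag{1}$$

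where $Q$ ranges over probability laws. The maximum is attained at the $\alpha$-quantile, a value $b$ of $X$ with $\mathbb P(X<b)\le\alpha\le\mathbb P(X\le b)$. By the second formula, $|\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(Y)|$ is at most each of

$$\sqrt{\mathbb E(X-Y)^2/\alpha}\qquad\text{and}\qquad\int_0^\infty\min\{1,\mathbb P(|X-Y|>t)/\alpha\}\,dt.\tag{2}$$

Write $J(\pi;P,r)$ for the CVaR of $r(\tau)$ under $P^\pi$, and $J^\star(P,r)$ for its maximum over $\pi$. We omit arguments that are clear.

Following [4], a budget evolves by $b_{h+1}=b_h-r_h(s_h,a_h)$. For a nondecreasing loss $u$, set $\bar V_H(s,a,b)=u(b)$ and

$$V_h(s,b)=\min_a\bar V_h(s,a,b-r_h(s,a)),\qquad\bar V_{h-1}(s,a,b)=\sum_{s'}P_{h-1}(s'|s,a)V_h(s',b).\tag{3}$$

Then $V_1(s_1,b)=\min_\pi\mathbb E_{P^\pi}u(b-r(\tau))$, and each $V_h$ is nondecreasing in $b$.

### C. Function Approximation

**Assumption II.1.** Each true transition matrix $P_h^\star$ lies in a known finite class $\mathcal F$ of stochastic matrices of rank at most $d$. The true reward $r^\star$ lies in a known finite class $\mathcal R$ of rewards.

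Put $L_{\mathcal F}=\log(2|\mathcal F|)$ and $L_{\mathcal R}=\log(2|\mathcal R|)$.

### D. Online RLHF

**Assumption II.2.** A query on $(\tau,\tau')$ returns an independent Bernoulli label with mean $\sigma(r^\star(\tau)-r^\star(\tau'))$. The link $\sigma:[-H,H]\to[0,1]$ is known and satisfies $\sigma'\ge\beta>0$.

This forces $\beta\le1/(2H)$. Both assumptions hold throughout. Our algorithms compare only trajectories they have generated, always against a reference $\tau_0$ from a preliminary episode. Write $r_{\tau_0}=r-r(\tau_0)$.

In the *single-label protocol*, the trajectory of each episode is compared once with $\tau_0$. Regret counts every executed policy, including exploratory ones:

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[J^\star(P^\star,r^\star)-J(\pi_k;P^\star,r^\star)\big].$$

### E. Likelihood Estimates

Let $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Total variation is at most $\mathrm{Hel}$. For $0\le g\le B$, the triangle inequality gives $|\sqrt{\mathbb E_pg}-\sqrt{\mathbb E_qg}|\le\sqrt B\,\mathrm{Hel}(p,q)$. Hence

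$$\mathbb E_pg\le2\mathbb E_qg+2B\,\mathrm{Hel}^2,\qquad|\mathbb E_pg-\mathbb E_qg|\le2\sqrt{B\,\mathbb E_qg}\,\mathrm{Hel}+B\,\mathrm{Hel}^2.\tag{4}$$

We also use the subadditivity inequality of [16]:

$$\mathrm{Hel}^2(P^\pi,P^{\star\pi})\lesssim\log(2H)\sum_h\mathbb E_{P^{\star\pi}}\mathrm{Hel}^2\big(P_h(\cdot|s_h,a_h),P_h^\star(\cdot|s_h,a_h)\big).\tag{5}$$

Suppose $x_j$ is drawn from an adaptively chosen law $\lambda_j$ and $y_j\sim p_{\theta^\star}(\cdot|x_j)$, with $\theta^\star$ in a finite set $\Theta$. *Elimination* discards $\theta$ once its log-likelihood $\mathcal L(\theta)$ is more than $2\log(|\Theta|/\delta)$ below the maximum. With probability at least $1-\delta$, $\theta^\star$ always survives, and at all times $t$ every survivor satisfies

$$\sum_{j\le t}\mathbb E_{\lambda_j}\mathrm{Hel}^2(p_\theta,p_{\theta^\star})\le4\log(|\Theta|/\delta).\tag{6}$$

This standard fact (see [17]) follows from Ville's inequality and a union bound. Indeed, if $S$ denotes the left side, then $\exp(\frac12(\mathcal L(\theta)-\mathcal L(\theta^\star)+S))$ is a supermartingale. For comparisons with $\tau_0$, the left side is at least $\beta^2\sum_j\mathbb E_{\lambda_j}(r_{\tau_0}-r^\star_{\tau_0})^2$.

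## III. Tail Structure of Low-Rank MDPs

Different budgets put different states at risk. We first show that one measure of mass $\tilde{\mathcal O}(d)$ accounts for the risk at all budgets. The next lemma is a relative of the online sensitivity bounds in [18]. Its proof uses the characteristic function of a cone [19].

**Lemma III.1.** *Let $\mathcal G$ be a set of nonnegative functions on a finite set $\mathcal X$, spanning a space of dimension at most $d$. Let $\mathcal V$ be a pointwise totally ordered set of functions $\mathcal X\to[u_0,u_1]$, where $u_0>0$. Then, with $0/0=0$,*

$$\sum_x\ \sup_{g\in\mathcal G,\,V\in\mathcal V}\frac{g(x)V(x)}{\langle g,V\rangle}\le4d\log(4u_1/u_0).$$

*Proof.* Scale so that $u_0=1$. Let $\mathcal K$ be the cone of nonnegative functions in the span of $\mathcal G$. It has nonempty interior in that span. For positive $V$ define

$$\Phi(V)=\log\int_{\mathcal K}e^{-\langle z,V\rangle}dz,$$

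and let $Z$ have density proportional to the integrand. For $g\in\mathcal G$, the event $Z\in tg+\mathcal K$ has probability $e^{-t\langle g,V\rangle}$ and implies $Z(x)\ge tg(x)$. Integrating over $t>0$ gives

$$-\partial\Phi/\partial V(x)=\mathbb EZ(x)\ge g(x)/\langle g,V\rangle.$$

So if $V^+$ is obtained by doubling $V$ at $x$, then

$$\Phi(V)-\Phi(V^+)\ge\frac{g(x)V^+(x)}{2\langle g,V^+\rangle}.$$

Round each member of $\mathcal V$ up to powers of two. Each original ratio is at most twice the rounded one. Embed the rounded functions in a chain that starts at the constant $1/2$, doubles one value at each step, and ends at a constant at most $2u_1$.

Between two doublings at $x$, the ratio at $x$ can only decrease. The supremum at $x$ is therefore at most four times the total drop of $\Phi$ at the doublings of $x$. By scaling, the drop along the whole chain is at most $d\log(4u_1)$. ∎

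Call a trajectory law $\nu$ *$\mu$-dominated* if, for each $h\ge2$ and each past, the conditional law of $s_h$ is at most $\mu_h$. We always take $\mu_1$ to be the point mass at $s_1$.

**Lemma III.2.** *Let each $P_h$ have rank at most $d$.*

*(a) There are measures $\mu^0_h$ of mass at most $6d$ such that every $P^\pi$ is $\mu^0$-dominated.*

*(b) If $u$ takes values in $[u_0,u_1]$ with $u_0>0$, there are measures $\mu_h$ of mass at most $4d\log(4u_1/u_0)$ such that the functions in (3) satisfy*

$$P_{h-1}(s'|s,a)V_h(s',b)\le\mu_h(s')\,\bar V_{h-1}(s,a,b)\quad\text{for all }s,a,s',b.$$

*Proof.* Apply Lemma III.1 to the rows of $P_{h-1}$. Take $\mathcal V=\{1\}$ for (a) and $\mathcal V=\{V_h(\cdot,b):b\in\mathbb R\}$ for (b). ∎

The next lemma replaces the eluder dimension. It realizes all dominated laws inside one small random set of states, where additive functions become low-dimensional linear functions. We use rejection sampling from shared candidates [20] and the elliptical potential [22]. Sampled tabular proxies for large MDPs also appear in [21].

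**Lemma III.3.** *Let each $\mu_h$ have mass at most $C$. For $k\le T$, let $Q_k$ be a trajectory law with $Q_k\le\kappa\nu_k$ for some $\mu$-dominated law $\nu_k$. Let $f_k$ be additive, with $|f_{k,h}|\le2$ and $\sum_{j<k}\mathbb E_{Q_j}f_k^2\le B$. Then*

$$\sum_{k\le T}\mathbb E_{Q_k}|f_k|\le\tilde{\mathcal O}\Big(\sqrt{\kappa CAH(B+H^2)T}\Big).$$

*Proof.* Enlarge each $\mu_h$, $h\ge2$, to mass exactly $C$. For all $c,i\ge1$ and $h\ge2$, draw independent candidates $X_{c,h,i}\sim\mu_h/C$. They are shared by all $k$.

For each $k$ and $c$, simulate a trajectory from $\nu_k$ as follows. At step $h$, scan $X_{c,h,1},X_{c,h,2},\dots$ and accept a candidate $X$ with probability $\nu_k(X|\text{past})/\mu_h(X)$. Draw actions with fresh randomness. Then scan $c=1,2,\dots$ and accept the $c$-th trajectory $\tau$ with probability $Q_k(\tau)/(\kappa\nu_k(\tau))$. The first accepted trajectory $\tau_k$ has law $Q_k$. The two scans accept at rates $1/C$ and $1/\kappa$.

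Put $n_1=\lceil\kappa\log(2HT)\rceil$ and $n_2=\lceil C\log(2H^2Tn_1)\rceil$. Let $W$ consist of the triples $(1,s_1,a)$ and the triples $(h,X_{c,h,i},a)$ with $c\le n_1$ and $i\le n_2$. Then $|W|\le n:=AHn_1n_2$. By a union bound, $\tau_k$ leaves $W$ with probability at most $1/(HT)$.

Let $x_k\in\mathbb R^W$ be the incidence vector of $\tau_k$, or zero if $\tau_k$ leaves $W$. Put $\Sigma_k=I/n+\sum_{j\le k}x_jx_j^\top$, and regard $f_k$ as a vector on $W$. Then

$$\sum_k\|x_k\|^2_{\Sigma_k^{-1}}\le\log\det(n\Sigma_T)\le n\log(1+HT),\qquad\mathbb E\|f_k\|^2_{\Sigma_k}\le4+B+4H^2.$$

Also $\mathbb E_{Q_k}|f_k|\le\mathbb E\big[\|x_k\|_{\Sigma_k^{-1}}\|f_k\|_{\Sigma_k}\big]+2/T$. Sum over $k$ and apply Cauchy–Schwarz. ∎

Finally, we need a procedure that learns the dynamics without labels.

**Explore($n$).** Maintain a survivor set $\mathcal F_h$ for each step, and let $\mathcal P=\prod_h\mathcal F_h$. In each round $t\le\lfloor n/H\rfloor$, choose $\pi_t$ and $P,P'\in\mathcal P$ to maximize $\mathrm{Hel}^2(P^{\pi_t},P'^{\pi_t})$. For each $h<H$, run $\pi_t$ until $s_h$, take a uniform action, and use that transition for elimination in $\mathcal F_h$.

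**Lemma III.4.** *Let $n\ge H$. With probability at least $1-H\delta$, the final set $\mathcal P$ contains $P^\star$, and all $P\in\mathcal P$ and all $\pi$ satisfy*

$$\mathrm{Hel}^2(P^\pi,P^{\star\pi})\le\zeta_n:=\tilde{\mathcal O}(dAH^2L_{\mathcal F}/n).$$

*Proof.* Let $T=\lfloor n/H\rfloor$, and let $w_t$ be the maximum in round $t$. The sequence $w_t$ is nonincreasing. One of the two maximizers, $P_t$, has $\mathrm{Hel}^2(P_t^{\pi_t},P^{\star\pi_t})\ge w_t/4$.

Put $g_{t,h}(s)=A^{-1}\sum_a\mathrm{Hel}^2(P_{t,h}(\cdot|s,a),P^\star_h(\cdot|s,a))\le2$. By (5),

$$w_t\le\tilde{\mathcal O}(A)\sum_h\mathbb E_{\pi_t}g_{t,h}(s_h).$$

For fixed $h$, the laws of $s_h$ span dimension at most $d$. So do the functions $j\mapsto\mathbb E_{\pi_j}g_{t,h}$ on $\{1,\dots,T\}$. Apply Lemma III.1 to them, with $V_t(j)=1$ for $j\le t$ and $V_t(j)=1/T$ otherwise. By (6), the $t$-th function has inner product at most $4\log(|\mathcal F|/\delta)+4$ with $V_t$. Hence $\sum_t\mathbb E_{\pi_t}g_{t,h}=\tilde{\mathcal O}(dL_{\mathcal F})$. Since $w_T\le T^{-1}\sum_tw_t$, the claim follows. ∎

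## IV. Risk-Sensitive RLHF with Few Queries

Fix a kernel $P$ of rank at most $d$, a reward estimate $\hat r$, and $\epsilon\in(0,1]$. Let $\hat\pi$ be optimal for $(P,\hat r)$, with value $\hat v$. If some policy is truly better than $\hat v$, then $\hat r$ must be wrong on a lower tail. The key point is that the tails we must check form a small family.

**Lemma IV.1.** *There are measures $\mu_h$ of mass $\tilde{\mathcal O}(d)$ with the following property. Suppose $R(\tau)\in[-H,2H]$ and $J(\pi;P,R)\ge\hat v+2\epsilon$. Then some trajectory law $Q$ satisfies*

1. *$\mathbb E_Q|R-\hat r|\ge\epsilon/2$;*
2. *$Q\le4m\,\nu$ for a $\mu$-dominated law $\nu$;*
3. *$Q\le\frac{2H}{\alpha\epsilon}P^\pi$.*

*Proof.* If $m=1/\alpha$, take $\mu=\mu^0$ and $\nu=P^\pi$, and let $Q$ attain the minimum in (1) for $\hat r$ under $P^\pi$. Then $\mathbb E_Q\hat r\le\hat v$ and $\mathbb E_QR\ge\hat v+2\epsilon$, which suffices.

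Now let $m=H/\epsilon$. Apply (3) and Lemma III.2(b) to $P$, $\hat r$ and

$$u(x)=\alpha\epsilon+\min\{x,2H\}\mathbf 1\{x\ge\epsilon\}.$$

The resulting $\mu$ depends on neither $R$ nor $\pi$.

Let $b$ be the $\alpha$-quantile of $R$ under $P^\pi$, so that $\hat v+2\epsilon\le b\le2H$. Put $x=b-\hat r(\tau)\le2H$ and $Z=V_1(s_1,b)$. We have $u(x)\ge\alpha\epsilon+(x-\epsilon)^+$. By (1), every policy has $\mathbb E(x-\epsilon)^+\ge\alpha(b-\epsilon-\hat v)$. Hence

$$Z\ge\alpha(b-\hat v)\ge2\alpha\epsilon.$$

Define $\nu$ by a Doob transform. Start with budget $b$, draw actions from $\pi$, and draw the next state from

$$P_h(s'|s_h,a_h)\,V_{h+1}(s',b_{h+1})\big/\bar V_h(s_h,a_h,b_{h+1}).$$

This law is $\mu$-dominated. Each denominator is at least $V_h(s_h,b_h)$, and $V_H(s_H,b_H)\le u(x)$. The likelihood ratio therefore telescopes to give $Z\nu/u(x)\le P^\pi$.

Let $\chi=\mathbf 1\{x\ge\epsilon\}Z\nu/u(x)$, and write $|\chi|$ for its mass. Since $x\mathbf 1\{x\ge\epsilon\}=u(x)-\alpha\epsilon$,

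$$\sum_\tau\chi\,x\ge Z-\alpha\epsilon.$$

Since $\chi\le P^\pi$,

$$\sum_\tau\chi\,(b-R)\le\mathbb E_{P^\pi}(b-R)^+=\alpha\big(b-J(\pi;P,R)\big)\le Z-2\alpha\epsilon.$$

Subtracting gives $\sum\chi\,(R-\hat r)\ge\alpha\epsilon$.

The first of these bounds also gives $|\chi|\ge Z/(4H)$. Thus $Q=\chi/|\chi|$ satisfies properties 2 and 3. If $|\chi|\le2\alpha$, then $\mathbb E_Q(R-\hat r)\ge\epsilon/2$. Otherwise $Q(R\ge b)\ge1/2$, because $P^\pi(R<b)\le\alpha$. On that event $R-\hat r\ge x\ge\epsilon$. Property 1 holds in both cases. ∎

**Lemma IV.2.** *There is a trajectory law $\lambda$, at most $2H/(\alpha\epsilon)$ times a mixture of laws $P^\pi$, with the following property. If $\hat\pi$ is more than $3\epsilon$-suboptimal for $(P,r)$, where $r$ is a reward, then for every $c\in[-H,H]$,*

$$\mathbb E_\lambda(r-c-\hat r)^2\ge\epsilon^2/\Gamma,\qquad\Gamma=\tilde{\mathcal O}(1/\alpha+dAHm).$$

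*Proof.* Call $(Q,f)$ *admissible* if $Q$ has properties 2 and 3 for some $\pi$, $f$ is additive with $|f_h|\le2$, and $\mathbb E_Q|f|\ge\epsilon/2$. Choose admissible pairs $(Q_k,f_k)$ with $\sum_{j<k}\mathbb E_{Q_j}f_k^2\le H^2$ for as long as possible. By Lemma III.3, this stops after $T=\tilde{\mathcal O}(mdAH^3/\epsilon^2)$ pairs. Set

$$\lambda=\tfrac12P^{\hat\pi}+\tfrac1{2T}\sum_kQ_k,$$

or $\lambda=P^{\hat\pi}$ if $T=0$.

Let $R=r-c$ and $f=R-\hat r$, with $c$ spread equally over the steps. If $\mathbb E_{P^{\hat\pi}}f^2\ge\alpha\epsilon^2$, we are done. Otherwise (2) gives $J(\hat\pi;P,R)\ge\hat v-\epsilon$. Some policy then has value at least $\hat v+2\epsilon$ under $R$, and Lemma IV.1 provides an admissible pair $(Q,f)$. The sequence cannot be extended, so $\sum_k\mathbb E_{Q_k}f^2>H^2$. Hence $\mathbb E_\lambda f^2\ge H^2/(2T)$. ∎

We combine this design with online estimation, following the template of [16].

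**Algorithm 1** (Tail-directed queries)

1. Run Explore and choose $\hat P\in\mathcal P$. Let $w_1$ be uniform on $\mathcal R$.
2. For $t=1,\dots,N$:
   - Put $\hat r_t=\sum_rw_t(r)\,r$. Compute $\hat\pi_t$ and $\lambda_t$ from Lemma IV.2 for $(\hat P,\hat r_t)$.
   - Run episodes of the associated policy mixture, and select one trajectory $\tau_t$ by rejection sampling for $\lambda_t$. Compute the acceptance probabilities under $\hat P$.
   - Compare $\tau_t$ with $\tau_0$. Set $w_{t+1}(r)\propto w_t(r)\sqrt{p_{r,t}}$, where $p_{r,t}$ is the probability of the observed label under $r$.
3. Return $\hat\pi_t$ for a uniformly random $t$.

**Theorem IV.3.** *For all $\alpha,\epsilon\in(0,1]$, Algorithm 1, suitably tuned, returns an $\epsilon$-optimal policy with probability at least $3/4$. It uses*

$$\tilde{\mathcal O}\left(\frac{L_{\mathcal R}}{\beta^2\epsilon^2}\Big(\frac1\alpha+dAH\min\Big\{\frac1\alpha,\frac H\epsilon\Big\}\Big)\right)$$

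*comparisons and $\mathrm{poly}(d,A,H,1/\alpha,1/\beta,1/\epsilon,L_{\mathcal F},L_{\mathcal R})$ episodes.*

*Proof.* Take $N=\lceil40\Gamma L_{\mathcal R}/(\beta\epsilon)^2\rceil$. Abort if step 2 needs more than $n'=\lceil40HN/(\alpha\epsilon)\rceil$ episodes.

First suppose that step 2 runs in the MDP $\hat P$, so that $\tau_t\sim\lambda_t$. Each sample takes at most $2H/(\alpha\epsilon)$ episodes on average, so the abort probability is at most $1/20$. We now analyze the run without aborting.

Put $Z_t=\sum_rw_t(r)\sqrt{p_{r,t}/p_{r^\star,t}}$ and $f_t=r^\star_{\tau_0}-(\hat r_t)_{\tau_0}$. The product of the $Z_t$ telescopes and is at least $1/|\mathcal R|$. Given the past, Jensen's inequality yields

$$\mathbb E\log Z_t\le\mathbb EZ_t-1=-\tfrac12\mathbb E_{r\sim w_t}\mathbb E_{\lambda_t}\mathrm{Hel}^2(p_r,p_{r^\star})\le-\tfrac12\beta^2\mathbb E_{\lambda_t}f_t^2.$$

Thus $\mathbb E\sum_t\mathbb E_{\lambda_t}f_t^2\le2L_{\mathcal R}/\beta^2$. By Lemma IV.2, the output is $3\epsilon$-optimal for $(\hat P,r^\star)$ except with probability $1/20$.

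By Lemma III.4, polynomially many episodes in step 1 ensure $\sup_\pi\mathrm{Hel}(\hat P^\pi,P^{\star\pi})\le1/(20n')$, except with probability $1/20$. The runs in $\hat P$ and $P^\star$ can then be coupled to agree, except with probability $1/20$. By (1), policy values in the two MDPs differ by at most $H/(20\alpha n')\le\epsilon/2$. The output is therefore $4\epsilon$-optimal with probability at least $4/5$. Replace $\epsilon$ by $\epsilon/4$. ∎

## V. Risk-Sensitive RLHF with Low Regret

In this section elimination uses $\delta=1/(HK)$. Failure events then add only $\mathcal O(H)$ to the expected regret, and we argue outside them.

**Algorithm 2** (One label per trajectory)

1. Run Explore($n$) with $n=\lceil\sqrt{dAH^3L_{\mathcal F}K/\alpha}\rceil$.
2. In each remaining episode $k$:
   - Maximize $b-\alpha^{-1}\mathbb E_{P^\pi}(b-r_{\tau_0})^+$ over policies, $b\in[-H,H]$, and surviving $P$ and $r$. Call the maximizing policy and model $\pi_k,P_k,r_k$.
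   - Execute $\pi_k$ and compare its trajectory with $\tau_0$.
   - Eliminate further transition matrices and rewards, using the data from step 2.

**Theorem V.1.** *In the single-label protocol, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le\tilde{\mathcal O}\left(\frac{\sqrt{dAHKL_{\mathcal R}}}{\alpha\beta}+H^{5/2}\sqrt{\frac{dAKL_{\mathcal F}}\alpha}\right).$$

*If the reward is known, the first term is absent.*

*Proof.* The second term has order $Hn$, so we may assume $n<K$. Write $\zeta=\zeta_n$. Apply (3) and Lemma III.2 to $P^\star$, $r^\star$ and $u(x)=\alpha+\min\{x^+,2H\}\in[\alpha,3H]$.

*Step 1: one episode.* Let $\mathbb E$ and $\mathbb E'$ refer to $\pi_k$ under $P^\star$ and $P_k$. Put $f_k=(r_k)_{\tau_0}-r^\star_{\tau_0}$. Let $b\le2H$ be the maximizing threshold plus $r^\star(\tau_0)$. Budgets below start at $b$ and evolve with $r^\star$. Define

$$U=\mathbb Eu(b-r^\star),\qquad U'=\mathbb E'u(b-r^\star),\qquad Z=V_1(s_1,b).$$

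By (1), the regret of the episode is at most $G_k:=J^\star-b-1+U/\alpha$. Write $G_k=G'+G''$, where

$$G'=J^\star-b-1+Z/\alpha\ge0,\qquad G''=(U-Z)/\alpha\ge0.$$

The true model survives, so optimism gives

$$\alpha G'+U'-Z\le\mathbb E'|f_k|.\tag{7}$$

Along the trajectory, let

$$D_h=\bar V_h(s_h,a_h,b_{h+1})-V_h(s_h,b_h)\in[0,3H],$$

$$X_h=\sum_{s'}(P_{k,h}-P_h^\star)(s'|s_h,a_h)V_{h+1}(s',b_{h+1}),\qquad X_H=0.$$

Telescoping gives $U-Z=\sum_h\mathbb ED_h$ and $U'-Z=\sum_h\mathbb E'(D_h+X_h)$. By (4) and Lemma III.4,

$$\mathbb E'D_h\ge\tfrac12\mathbb ED_h-3H\zeta,\quad\mathbb E'|X_h|\le2\mathbb E|X_h|+6H\zeta,\quad\mathbb E'|f_k|\le2\mathbb E|f_k|+4H\zeta.$$

Let $e_h$ be the Hellinger distance between $P_{k,h}$ and $P_h^\star$ at $(s_h,a_h)$. Replacing only step $h$ of $P^\star$ by $P_{k,h}$ gives a member of $\mathcal P$, so $\mathbb Ee_h^2\le\zeta$. By (4),

$$|X_h|\le2\sqrt{3H(V_h+D_h)}\,e_h+3He_h^2\le2\sqrt{3HV_h}\,e_h+D_h/8+27He_h^2.$$

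Substituting these bounds into (7) leaves $\alpha G'+\alpha G''/4$ on the left. Hence

$$\alpha G_k\lesssim\mathbb E|f_k|+\sqrt H\sum_{h<H}\mathbb E[\sqrt{V_h}\,e_h]+H^2\zeta.\tag{8}$$

*Step 2: the transition error.* We use a weighted form of the coverability potential of [15]. Fix $h$, and let $q_k(s,a)$ be the law of $(s_h,a_h)$ in episode $k$. Lemma III.2(b) and the bound $\mathbb EV_h\le U$ give

$$\mathbb E[V_h\mathbf 1\{s_h=s,a_h=a\}]\le\mu_h(s)U.$$

Put $N_k(s,a)=\mu_h^0(s)/(dA)+\sum_{j\le k}q_j(s,a)$, where the sum runs over the episodes after Explore. Omit states with $\mu_h^0(s)=0$, which are never visited. By (6), $\sum_{s,a}N_ke_h^2\le L$ for some $L=\tilde{\mathcal O}(L_{\mathcal F})$. Cauchy–Schwarz gives

$$\mathbb E[\sqrt{V_h}\,e_h]\le\sum_{s,a}\sqrt{q_k\mu_hU}\,e_h\le\sqrt{ULz_{k,h}},\qquad z_{k,h}:=\sum_{s,a}\frac{\mu_h(s)q_k(s,a)}{N_k(s,a)}.$$

Since $q_k\le\mu_h^0$, we have $\sum_kq_k/N_k\le\log(1+dAK)$ at each $(s,a)$. So $z_k:=\sum_hz_{k,h}$ satisfies $\sum_kz_k=\tilde{\mathcal O}(dAH)$.

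*Step 3: summation.* We have $U\le\alpha(G_k+3H)$. The middle term of (8) is thus at most $H\sqrt{\alpha(G_k+3H)Lz_k}$. Solving for $G_k$ gives

$$G_k\lesssim\frac{\mathbb E|f_k|}\alpha+\sqrt{\frac{H^3Lz_k}\alpha}+\frac{H^2Lz_k}\alpha+\frac{H^2\zeta}\alpha.$$

By (6) and Lemma III.3 with $\kappa=1$ and $\mu=\mu^0$,

$$\sum_k\mathbb E|f_k|=\tilde{\mathcal O}\big(\sqrt{dAHKL_{\mathcal R}}/\beta\big).$$

This sum is zero if the reward is known. The other three terms sum to

$$\tilde{\mathcal O}\Big(H^2\sqrt{dAKL_{\mathcal F}/\alpha}+dAH^3L_{\mathcal F}/\alpha+dAH^4L_{\mathcal F}K/(\alpha n)\Big)=\tilde{\mathcal O}(Hn).$$

Explore costs at most $Hn$. ∎

With a known reward, a uniformly random $\pi_k$ is therefore $\epsilon$-optimal in expectation after $\tilde{\mathcal O}(dAH^5L_{\mathcal F}/(\alpha\epsilon^2))$ episodes.

Only the reward term in Theorem V.1 carries $1/\alpha$. We now improve it by spending all the labels on a small pool of exploratory trajectories.

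**Algorithm 3** (Repeated labels)

1. Run Explore($n$) with $n=\lceil dAH^{3/2}\sqrt{(L_{\mathcal F}+L_{\mathcal R})K/\alpha}\rceil$, and choose $\hat P\in\mathcal P$.
2. For each $h$, choose policies $\pi_{h,1},\dots,\pi_{h,d}$ whose laws of $s_h$ under $\hat P$ form a barycentric spanner [23]. Every such law is then a combination of these with coefficients in $[-1,1]$.
3. Let $p_{h,i}$ follow $\pi_{h,i}$ until $s_h$ and act uniformly from step $h$ on. Collect $n$ trajectories from the uniform mixture $p$ of these $dH$ policies.
4. Make $K$ comparisons, each between $\tau_0$ and a uniformly chosen member of this pool. Let $\hat r$ be any surviving reward.
5. Run Algorithm 2 for the remaining episodes, treating $\hat r$ as the known reward.

**Theorem V.2.** *Algorithm 3 uses at most $K$ comparisons and satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le\tilde{\mathcal O}\left(\frac{dAH^{3/2}}\beta\sqrt{\frac{(L_{\mathcal F}+L_{\mathcal R})K}\alpha}\right).$$

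*If rewards are observed, the same bound holds with $1/\beta=2H$ and no comparisons.*

*Proof.* We may assume $2n<K$. Put $f=\hat r_{\tau_0}-r^\star_{\tau_0}$. By (6), the mean of $f^2$ over the pool is at most $\gamma^2=\tilde{\mathcal O}(L_{\mathcal R}/(\beta^2K))$.

Apply the multiplicative Chernoff bound to the events $\{|r_{\tau_0}-r^\star_{\tau_0}|>t\}$, for all $r\in\mathcal R$ and all $t=2^j\gamma\le2H$ with $j\ge0$. Together with Markov's inequality on the pool, this gives for every $t>0$

$$\mathbb P_p(|f|>t)\lesssim\theta(t):=\gamma^2/t^2+\tilde{\mathcal O}(L_{\mathcal R}/n).$$

We transfer this bound to all policies by a median version of the change of trajectory measure in [13]. Let $\omega_h(s)$ be a median of $\sum_{j\ge h}f_j$ when $s_h=s$ and actions are uniform from step $h$ on. Let $\omega_{H+1}=0$, and put

$$Y_h=\sum_{j<h}f_j+\omega_h(s_h),\qquad\xi_h=Y_{h+1}-Y_h.$$

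Then $f=Y_1+\sum_h\xi_h$. Here $Y_1$ is a constant, and $\xi_h$ depends only on $(s_h,a_h,s_{h+1})$.

Under $p_{h,i}$, both $Y_h$ and $Y_{h+1}$ are conditional medians of $f$. Each exceeds $t$ in absolute value with probability at most $2\mathbb P_{p_{h,i}}(|f|>t)$. Hence

$$\mathbb P_{p_{h,i}}(|\xi_h|>2t)\le4\mathbb P_{p_{h,i}}(|f|>t),\qquad\mathbf 1\{|Y_1|>t\}\le2\mathbb P_{p_{1,1}}(|f|>t).$$

Let $g(s)$ be the probability of $|\xi_h|>2t$ given $s_h=s$ and a uniform action. Pass from $P^\star$ to $\hat P$ by (4), use the spanner, and pass back. For every $\pi$ this gives

$$\mathbb P_\pi(|\xi_h|>2t)\le A\,\mathbb E_\pi g(s_h)\le A\Big(4\sum_i\mathbb E_{p_{h,i}}g(s_h)+6d\zeta_n\Big).$$

A union bound over $h$ yields $\mathbb P_\pi(|f|>3Ht)\lesssim dAH(\theta(t)+\zeta_n)$. Since $|f|\le2H$, the second bound in (2) gives

$$\sup_\pi|J(\pi;\hat r_{\tau_0})-J(\pi;r^\star_{\tau_0})|\le\tilde{\mathcal O}\Big(H\gamma\sqrt{dAH/\alpha}+dAH^2(L_{\mathcal R}/n+\zeta_n)/\alpha\Big).$$

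The regret is at most $2K$ times this quantity, plus $2Hn$, plus the known-reward bound of Theorem V.1. Substitute $n$ and use $2H\le1/\beta$.

A learner that observes rewards can simulate the labels with the link $1/2+x/(2H)$. ∎

## VI. Lower Bounds for Risk-Sensitive RLHF

Throughout this section,

$$A\ge3,\quad128\le H\le d\le2^{H/4},\quad\alpha\le\tfrac1{16},\quad\beta\le\tfrac1{4H},\quad\sigma(x)=\tfrac12+\beta x.\tag{9}$$

We build an MDP with many equally good thresholds in (1). Each threshold makes a different rare class of states decisive, and testing the other classes is costly.

Fix a perturbation size $\rho\in(0,1]$ and put $\bar H=\lfloor H/4\rfloor$. Let $\Delta$ be the integer power of two in $[x,2x)$, where $x=\max\{2\rho,\alpha\bar H\}$. Set

$$M=\lfloor\bar H/(8\Delta)\rfloor\ge1,\qquad t_w=\bar H-(M-w+\tfrac12)\Delta\quad(1\le w\le M+1).$$

Then $M=\Theta(\min\{1/\alpha,H/\rho\})$ and $4\alpha M\le1/2$. Also $t_1-\Delta/2\ge7\bar H/8$ and $t_1/t_w>0.8$ for all $w$.

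The agent first chooses one of $\bar H$ times at which to leave a waiting state. It then descends a binary tree with $2^{\lfloor\log_2(d/8)\rfloor}$ leaves, as in [24]. These steps pay nothing. From a leaf, it moves to the state (leaf, $w$) with probability $4\alpha$ for each class $w\le M$. With the remaining probability it receives return $\bar H$. In class $w$ the actions are as follows.

- **Safe** returns $t_w-\Delta/2$.
- **Gamble** returns $\bar H$, but fails with probability $\eta'_w=t_1\Delta/(4t_wt_{w+1})$ and then returns $0$.
- Each of the $A-2$ **probes** returns $t_w$, but fails with probability $\eta_w=\Delta/(16\lfloor t_w\rfloor)$ and then returns $t_w-\lfloor t_w\rfloor$.

The action itself pays the fractional part of the return. A shared countdown chain with $\bar H+1$ states pays the integer part, one unit per step. This fits within $H$ steps and defines a deterministic reward $r^0$.

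Every transition row is a mixture of the leaf rows and of point masses on waiting, tree and countdown states. The rank is therefore at most $5d/8+2\le d$, whatever the value of $M$.

Index the reachable triples (step, class state, probe) by $i=1,\dots,N$. Then $N=\Theta(dAHM)$ and $N\ge256$. Let $r^i$ add $\rho$ to the reward of triple $i$. It stays in $[0,1]$, because the fractional part of $t_w$ is either zero or at most $1-\Delta/2$. Let $p_i(\pi)$ be the probability that $\pi$ visits triple $i$.

**Lemma VI.1.** *Put $v=t_1-\Delta/4$ and $g(\pi)=v-J(\pi;r^0)$. Then $J^\star(r^0)=v$, and every policy satisfies*

$$\sum_ip_i(\pi)\le4\alpha+10\alpha g(\pi)/\rho,\tag{10}$$

$$g(\pi)+0.8\rho-\rho\min\{1,p_i(\pi)/\alpha\}\ \le\ J^\star(r^i)-J(\pi;r^i)\ \le\ g(\pi)+\rho.\tag{11}$$

*Proof.* All failure probabilities are at most $2\Delta/(7\bar H)$, so any policy fails with probability at most $\alpha/7$. Its $\alpha$-quantile $b$ under $r^0$ thus satisfies $|b-t_w|\le\Delta/2$ for some $w\le M$. We compare the expected shortfalls below $b$ in each class.

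In a class $j>w$, the safe action has shortfall zero. A probe has shortfall at least $\eta_j(b-1)\ge\Delta/20$.

In a class $j<w$, the gamble has shortfall $\eta'_jb\le2\Delta/7$. Every other action has shortfall at least $\Delta/2$.

Let $\ell(b)$ be the least shortfall in class $w$, and let $q$ be the probability that $\pi$ probes outside class $w$. Since $4\sum_{j<w}\eta'_j=1-t_1/t_w$,

$$J(\pi;r^0)\le bt_1/t_w-4\ell(b)-\frac{\Delta q}{20\alpha}.$$

We claim that $bt_1/t_w-4\ell(b)\le v$, whichever action attains $\ell(b)$.

- For the gamble, the expression equals $bt_1/t_{w+1}\le t_1-0.4\Delta$.
- For the safe action, it decreases in $b$. At $b=t_w-\Delta/2$ it is at most $t_1-0.4\Delta$.
- For a probe, it has slope $t_1/t_w-4\eta_w>0$ below $t_w$ and slope $t_1/t_w-4<0$ above. At $t_w$ it equals $v$.

Hence $g(\pi)\ge\Delta q/(20\alpha)$. Since $\sum_ip_i\le4\alpha+q$ and $\Delta\ge2\rho$, this proves (10).

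Now let triple $i$ have class $w$. Consider the policy that goes to its time and leaf, gambles in lower classes, uses its probe in class $w$, and plays safe in higher classes. In (1), the threshold $t_w$ gives value $v$ under $r^0$. The threshold $t_w+\rho$ gives value $v+\rho t_1/t_w\ge v+0.8\rho$ under $r^i$.

Finally, monotonicity and (2) give $0\le J(\pi;r^i)-J(\pi;r^0)\le\rho\min\{1,p_i(\pi)/\alpha\}$ for every $\pi$. This proves (11). ∎

**Theorem VI.2.** *Assume (9). Each bound below holds in the worst case over some class with known transitions and $|\mathcal R|\le dAH/\alpha$.*

*(a) Let $\epsilon\le0.4$. Even with unlimited episodes, a learner that returns an $\epsilon$-optimal policy with probability at least $3/4$ needs a comparison budget of*

$$\Omega\left(\frac1{\beta^2\epsilon^2}\Big(\frac1\alpha+dAH\min\Big\{\frac1\alpha,\frac H\epsilon\Big\}\Big)\right).$$

*(b) Let $K\ge dAH/(\alpha^4\beta^2)$. Every learner in the single-label protocol has expected regret $\Omega\big(\sqrt{dAHK}/(\alpha\beta)\big)$.*

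*(c) For the same $K$, every learner that makes at most $K$ comparisons has expected regret $\Omega\big(\sqrt{dAHK/\alpha}/\beta\big)$.*

*Proof.* All label means lie in $[1/4,3/4]$. A comparison thus contributes at most $6\beta^2\rho^2$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ between the runs under $r^0$ and $r^i$. It contributes nothing unless one of its trajectories contains triple $i$. Each trajectory contains at most one indexed triple.

(a) Take $\rho=2.5\epsilon$ and a budget of $n$ comparisons. The average divergence over $i$ is at most $12\beta^2\rho^2n/N$.

By (11), a policy that is $\epsilon$-optimal for $r^i$ has $p_i\ge0.4\alpha$ and $g\le0.6\rho$. By (10), one policy can satisfy this for at most 25 indices. Pinsker's inequality bounds the average success probability by

$$25/N+\sqrt{6\beta^2\rho^2n/N}.$$

So $n=\Omega(N/(\beta\rho)^2)$, which is the second term.

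For the first term, use a rank-one MDP with $M'=\lfloor1/\alpha\rfloor$ equally likely states at step 2. That step pays $1$, and all other steps pay $0$. Split the actions into two nonempty groups. Each of $2M'$ alternatives lowers the reward of one state–group pair by $\rho$.

In every state, a policy uses some group with probability at least $1/2$. Under the corresponding alternative it loses at least $\rho/2>\epsilon$. The average success probability is therefore at most $1/2+\sqrt{3\beta^2\rho^2n/M'}$. This gives $n=\Omega(1/(\alpha\beta^2\epsilon^2))$. Take the harder of the two classes.

(b) Take $\rho=c\sqrt{dAH/K}/(\alpha\beta)$ for a small constant $c$. Then $\rho\le\alpha$, so $N=\Theta(dAH/\alpha)$ independently of $c$.

Modify the learner so that it switches permanently to an $r^0$-optimal policy just before $\sum_kg(\pi_k)$ would exceed $2\rho K$. When this happens, (11) shows that under any $r^i$ the original regret is at least $1.8\rho K$ and the modified regret is at most $3\rho K$. So the modification at most doubles the regret.

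For the modified learner, (10) gives

$$\sum_k\sum_ip_i(\pi_k)\le24\alpha K.$$

At most 60 indices can have $\sum_kp_i(\pi_k)\ge0.4\alpha K$. For every other index, (11) shows that this policy sequence has regret at least $0.4\rho K$ under $r^i$.

Condition on $\tau_0$, whose law does not depend on the reward. Discard the index it contains, if any. The remaining divergences sum to at most $144\alpha\beta^2\rho^2K$, which is at most $N/8$ for small $c$. By Pinsker's inequality, for uniformly random $i$ the regret is at least $0.4\rho K$ with probability at least $1-61/N-1/4\ge1/2$.

(c) If the expected regret were at most $\epsilon K/4$, a uniformly random $\pi_k$ would be $\epsilon$-optimal with probability at least $3/4$. For $\epsilon=c\sqrt{dAH/(\alpha K)}/\beta\le\alpha$ and small $c$, this contradicts (a). ∎

**Remark VI.3.** The instance in (b) has $\Theta(d/\alpha)$ states. It is therefore consistent with $\sqrt{K/\alpha}$ bounds that depend on the number of states or on a linear reward dimension, such as [12]. Part (b) also shows that the part of the regret proportional to $1/\beta$ must grow as $\sqrt K$. That growth is missing from the bound as printed in [1, Thm. IV.3].

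## VII. Conclusion

For low-rank MDPs with finite model and reward classes, and in the range (9), we have determined the query complexity of CVaR RLHF up to logarithmic factors. We have also found the optimal dependence of the regret on $K$ and $\alpha$ for large $K$. With one label per trajectory, human feedback costs a factor $\alpha^{-1/2}$ over observed rewards, because exploring competing tails incurs regret. Repeated labeling removes this factor.

The exact dependence on $\log|\mathcal R|$ for very large classes remains open. So do the best polynomial factors in the $\sqrt{K/\alpha}$ bounds, and computationally efficient algorithms with the same rates.
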